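# SYMMETRY AND ALMOST COMPLETE CONVERGENCE OF DENSITY ESTIMATORS ON SPHERES

Claude

*Autonomous unpublished manuscript*

On the unit sphere $S$ of $\mathbb R^s$, Bertrand-Retali and Ait-Hennani [2] found that two properties of the cap estimator of radius $h_n$ coincide: uniform convergence in probability, and almost complete uniform convergence, for every continuous density. Both amount to $h_n^{1-s}=o(n/\log n)$. Following [1] and [9], they obtained similar results for histograms and for kernels satisfying tail and Riemann type conditions. Later work on the uniform error [7], [10], [21] also relies on regularity of the kernel. We show that the equivalence, and the necessity of the logarithm, come from symmetry alone.

Let $\mu$ be the uniform probability on $S$, and $\mathcal D$ the set of continuous densities with respect to $\mu$. For a sample $X_1,\dots,X_n$ of density $f$, put

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i).$$

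We call $K_n$ an *invariant kernel* if it is a bounded Borel function with $K_n(\gamma x,\gamma y)=K_n(x,y)$ for every rotation $\gamma$. It may change sign, and its dependence on $n$ is arbitrary. Let $\kappa_n$ and $\sigma_n$ be the $L^1(\mu)$ and $L^2(\mu)$ norms of $K_n(x,\cdot)$. For every sequence of invariant kernels we prove the following.

- Uniform convergence in probability for all $f\in\mathcal D$ implies almost complete uniform convergence. It also forces $\sigma_n^2=o(n/\log n)$.
- Suppose that the bias tends uniformly to zero for all $f\in\mathcal D$. Then this convergence already holds if, for one density in $\mathcal D$ and one $\eta>0$, every given accuracy is reached with probability at least $\exp(-n^{1-\eta})$ for large $n$.
- If $\sigma_n/\kappa_n$ grows at least like a power of $n$, then the uniform error has almost surely the exact order of its mean.

The first statement is a uniform counterpart of Devroye's $L^1$ equivalence theorem [6]. We do not give an explicit sufficient condition on an arbitrary kernel.

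All three statements follow from Theorem 3, which bounds the moment of order $\log n$ of the error in terms of an exponentially small quantile. It holds for every bounded class of functions invariant under a transitive group preserving a probability. Talagrand's inequality [20] bounds the same moment in terms of the mean, with an extra term $n^{-1}\log n\,\sup|K_n|$ that consistency does not make small.

That symmetry gains a logarithm is known for Boolean functions [8]. Paouris, Tikhomirov and Valettas [18] proved small ball bounds of the form $\exp(-n^{1-\eta})$ for suitably positioned unconditional norms of Gaussian vectors. Both results use hypercontractivity, which fails in general for Poisson processes; see [16] and [3] for variance bounds in that setting. Our substitute is a covering inequality, proved in part A. Part B treats arbitrary classes of functions, part C the estimators, and part D the sharpness of the results.

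*Mathematics Subject Classification*: 62G07, 62G20, 60E15, 60G55.
*Key words and phrases*: kernel estimator, almost complete convergence, small ball probability, Poisson process.

## A. Covering a Poisson sample

In parts A and B, $S$ is any standard Borel space. Measurable means universally measurable. A *configuration* is a finite sum of Dirac masses, and $\xi_\nu$ denotes a Poisson process of finite intensity $\nu$. A measurable set of configurations is *hereditary* if it is stable under deletion of points. We write $A+B=\{y+z:y\in A,\ z\in B\}$ and $qB=B+\dots+B$ ($q$ terms).

We use the Mecke formula, and the Harris inequality, by which two hereditary events are positively correlated [13, Theorems 4.4 and 20.4].

**Theorem 1.** *Let $\xi=\xi_\nu$, and let $B$ be hereditary with $P[\xi\in B]=e^{-H}>0$. Put*

$$\theta_B(x)=P[\xi+\delta_x\notin B\mid \xi\in B].$$

*Then $\int\theta_B^2\,d\nu\le2H$. Let $0<\theta<1$, and let $\xi'$ be the restriction of $\xi$ to $\{\theta_B\le\theta\}$. For every hereditary $A$,*

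$$P[\xi'\in A+B]\ge P[\xi'\in A]^{\theta}.\tag{1}$$

*In particular, $P[\xi'\notin qB]\le H\theta^{q-1}$ for every integer $q\ge1$.*

If $\nu(S)=n$ and a transitive group preserves $\nu$ and $B$, then $\theta_B$ is constant, so

$$P[\xi\notin qB]\le H(2H/n)^{(q-1)/2}.$$

Thus, when $H\le n^{1-\eta}$, the whole sample is covered with high probability by $O(1/\eta)$ members of $B$. Talagrand's control by several points [19, Section 3.1] would leave about $qH/\log q$ points uncovered. The discrete convexity theorem [17] describes the sets that cannot be covered, but starts from an event of probability close to 1.

1. *Acceptance rules.* Give each point $x$ of $\xi$ a time $t$ and a mark $u$, all independent and uniform on $[0,1]$. Put $\bar\nu=dt\otimes\nu$.

A *rule* is a measurable function $r(t,x,y)\in[0,1]$, where $y$ is a configuration. We examine the points in order of time and accept $(t,x)$ if $u<r(t,x,Y_{t-})$, where $Y_{t-}$ is the configuration accepted before $t$. We abbreviate $r(t,x,Y_{t-})$ to $r$.

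Let $Y$ and $Z$ be the processes of accepted and rejected points in $[0,1]\times S$. With respect to two independent Poisson processes of intensity $\bar\nu$, the pair $(Y,Z)$ has density

$$e^{\nu(S)}\prod_Yr\prod_Z(1-r)=\Big[e^{\int(1-r)d\bar\nu}\prod_Yr\Big]\Big[e^{\int r\,d\bar\nu}\prod_Z(1-r)\Big].\tag{2}$$

Since $r$ does not depend on $Z$, the first bracket is the density of $Y$. Given $Y$, the process $Z$ is Poisson with intensity $(1-r)\bar\nu$.

For a non-empty hereditary $B$, define

$$\varphi_t(y)=P[y+\xi_{(1-t)\nu}\in B],\qquad r_B(t,x,y)=\frac{\varphi_t(y+\delta_x)}{\varphi_t(y)}\quad(y\in B),$$

and $r_B=0$ for $y\notin B$. By heredity, $r_B\le1$. This is the Poisson version of Föllmer's drift; compare [12].

For $y\in B$, differentiation of the Poisson law gives

$$\partial_t\log\varphi_t(y)=\int(1-r_B(t,x,y))\,d\nu(x).$$

For the rule $r_B$, the first bracket of (2) therefore telescopes to $\mathbf 1_B(Y_1)/P[\xi\in B]$. So $Y$ is the Poisson process conditioned on $B$, and $Y_{t-}$ has density $\varphi_t/P[\xi\in B]$ with respect to $\xi_{t\nu}$. Hence

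$$E\,r_B(t,x,Y_{t-})=\frac{E\varphi_t(\xi_{t\nu}+\delta_x)}{P[\xi\in B]}=1-\theta_B(x).\tag{3}$$

2. *Reduction of the intensity.* The next lemma is a Poisson form of Shearer's inequality [4].

**Lemma 1.** *Let $A$ be non-empty and hereditary. There is a function $c\ge0$ on $S$, with $\int c\,d\nu=-\log P[\xi_\nu\in A]$, such that for every measurable $w:S\to[0,1]$,*

$$P[\xi_{w\nu}\in A]\ge\exp\Big(-\int wc\,d\nu\Big).$$

*Proof.* Let $\Pi$ be the law of $Y$ under the rule $r=r_A$, and put

$$c(t,x)=E_\Pi[r\log r+1-r]\ge0.$$

For $W\subset[0,1]\times S$, let $\Pi_W$ be the law of $Y$ under the rule equal to $1$ on $W$ and to $r_A$ elsewhere. By (2) and the Mecke formula,

$$E_\Pi\log\frac{d\Pi}{d\Pi_W}=E_\Pi\Big[\sum_{Y\cap W}\log r+\int_W(1-r)\,d\bar\nu\Big]=\int_Wc\,d\bar\nu.$$

When $W$ is the whole space, the left-hand side equals $-\log P[\xi_\nu\in A]$.

Let $F$ be the event that the projection of $Y\cap W$ on $S$ belongs to $A$. By heredity, $\Pi(F)=1$. Jensen's inequality then gives $-\log\Pi_W(F)\le\int_Wc\,d\bar\nu$.

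For $v\in[0,1]$, take $W=\{(t,x):(t+v)\bmod1<w(x)\}$. Under $\Pi_W$ every point in $W$ is accepted, so $\Pi_W(F)=P[\xi_{w\nu}\in A]$. Integrating the last inequality over $v$ proves the lemma, with $c(x)=\int_0^1c(t,x)\,dt$. ∎

3. *Proof of Theorem 1.* The Mecke formula gives

$$E\Big[\int\theta_B\,d\xi\ \Big|\ \xi\in B\Big]=\int\theta_B(1-\theta_B)\,d\nu.$$

By Jensen's inequality,

$$-H-\int\theta_B(1-\theta_B)\,d\nu\le\log Ee^{-\int\theta_Bd\xi}=\int(e^{-\theta_B}-1)\,d\nu\le\int\Big(\frac{\theta_B^2}2-\theta_B\Big)d\nu.$$

This is the first assertion.

Now use the rule $r_B$, and let $\nu'$ be the intensity of $\xi'$. The accepted points of $\xi'$ form a member of $B$. Given $Y$, its rejected points form a Poisson process of intensity $w\nu'$, where $w(x)=\int_0^1(1-r_B)\,dt$. By (3), $Ew(x)=\theta_B(x)\le\theta$ for $\nu'$-almost every $x$.

We may suppose $A$ non-empty. Lemma 1 for $\nu'$ and Jensen's inequality yield

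$$P[\xi'\in A+B]\ge E\exp\Big(-\int wc\,d\nu'\Big)\ge\exp\Big(-\theta\int c\,d\nu'\Big)=P[\xi'\in A]^\theta.$$

Finally, $P[\xi'\in B]\ge e^{-H}$, so $P[\xi'\in qB]\ge\exp(-H\theta^{q-1})$ by induction. ∎

## B. Arbitrary classes of functions

Let $\mathcal G=\{g_z\}$ be a class of real functions on $S$, indexed by a standard Borel space, with $(z,x)\mapsto g_z(x)$ Borel. The suprema below are then measurable. For a finitely supported signed measure $\lambda$, put $\|\lambda\|=\sup_{g\in\mathcal G}|\int g\,d\lambda|$.

From now on $p=2\lceil\log n\rceil$, and the $\omega_i$ are independent symmetric signs. For $y=\sum\delta_{x_i}$, define

$$V(y)=\sup_{g}\sum_i|g(x_i)|,\qquad R(y)=\Big(E\Big\|\sum_i\omega_i\delta_{x_i}\Big\|^p\Big)^{1/p}.$$

For a finite measure $\nu$, define

$$\varrho(\nu)=\big(ER(\xi_\nu)^p\big)^{1/p},\qquad Q(\nu,a)=\sup_\lambda P[\|\xi_\nu-\lambda\|\le a].$$

The functions $V$, $R$ and $\varrho$ are increasing and subadditive. By conditioning and by independence, respectively,

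$$Q(\nu+\nu',a)\le Q(\nu,a),\qquad Q(\nu+\nu',a+a')\ge Q(\nu,a)\,Q(\nu',a').\tag{4}$$

The next theorem needs no symmetry, at the price of an exceptional subset of $S$.

**Theorem 2.** *For $0<\eta<1$, there are $C$ and $n_0$, depending only on $\eta$, with the following property. Suppose that $n\ge n_0$, $\nu(S)\le n$, $\overline V=EV(\xi_\nu)<\infty$, and*

$$Q(\nu,a)\ge e^{-H},\qquad1\le H\le m\le n.$$

*Then there is a set $T\subset S$ with $\nu(T)\le mn^\eta$ and*

$$\varrho(\nu|_{S\setminus T})\le C\big(a+n^\eta\sqrt{H/m}\ \overline V\big).$$

*The set $T$ is invariant under every Borel automorphism that preserves $\nu$ and $\mathcal G$.*

1. *A lemma on the cube.* For $u\in\mathbb R^k$, let $u_I$ be the vector obtained by setting the coordinates outside $I$ to zero. Let $U$ be uniform on $[-1,1]^k$. We use three classical facts, valid for any seminorm $N$ on $\mathbb R^k$.

(a) If $u$ vanishes on $I$, then $P[N(u+U_I)\le a]\le P[N(U_I)\le a]$. Indeed, by Brunn's theorem, the central section of a symmetric convex set is the largest among parallel sections.

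(b) Let $q\ge2$ and $\Phi h(\omega)=E[h(\omega')\mid\omega]$, where the $\omega'_i$ are conditionally independent signs with means $\omega_i/\sqrt{q-1}$. Then $\|\Phi h\|_q\le\|h\|_2$ (Bonami).

(c) For $p\ge2$, $\|N(\omega)\|_{2p}\le\sqrt3\,\|N(\omega)\|_p$ (Kahane, Borell). By the Paley–Zygmund inequality, $P[N(\omega)>t]<\frac12\,3^{-p}$ therefore implies $\|N(\omega)\|_p\le2t$.

For (b) and (c), see [5, Section 3.2]. In the next proof, the choice of $I$ resembles the restoration of blockwise density in [11], the sequential coupling follows Marton [15], and the final smoothing is the idea of [18].

**Lemma 2.** *Suppose that $N(u)\le V\max|u_i|$ for all $u$, and that $P[N(U)\le a]\ge e^{-L}$ with $L>0$. For every $m>0$ there is a set $I$ with $k-|I|\le m$ such that, for all $q\ge2$ and $t>0$,*

$$P\big[N(\omega_I)>2\sqrt q\,\big(a+tV\sqrt{2L/m}\big)\big]\le kt^{-q}.$$

*Proof.* Put $\tau=L/m$ and $v(I)=P[N(U_I)\le a]$. Choose $I$ maximizing $\log v(I)+\tau|I|$. Comparison with the full set gives $k-|I|\le m$. We may suppose $I$ non-empty.

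Let $Y$ be uniform on the convex set $\Omega=\{u\in[-1,1]^I:N(u)\le a\}$. For $J\subset I$, fact (a) and maximality show that the density of $Y_J$ with respect to $U_J$ is at most

$$v(I\setminus J)/v(I)\le e^{\tau|J|}.\tag{5}$$

Take weights $w_i\ge0$ on $I$ with sum 1, and number $I$ so that they decrease. Let $F_i$ be the conditional distribution function of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Let $d_i$ be the relative entropy of this conditional law with respect to the uniform law on $[-1,1]$.

By (5) and the chain rule, $\sum_{i\le j}Ed_i\le\tau j$ for every $j$. Summation by parts gives $\sum w_iEd_i\le\tau$.

The variables $U_i'=2F_i(Y_i)-1$ are independent and uniform on $[-1,1]$. Pinsker's inequality gives $(U'_i-Y_i)^2\le2d_i$. Put $\omega_i=\operatorname{sign}U_i'$ and $y(\omega)=E[Y\mid\omega]\in\Omega$. As $E[U'\mid\omega]=\omega/2$, we get

$$\sum_iw_i\,E\big(y_i(\omega)-\omega_i/2\big)^2\le2\tau.$$

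The left-hand side is linear in $w$ and convex in the map $y:\{-1,1\}^I\to\Omega$, and both range over compact convex sets. By the minimax theorem there is one map $y$ such that $h=\omega/2-y$ satisfies $Eh_i^2\le2\tau$ for every $i\in I$.

Applying $\Phi$ gives

$$\frac{\omega}{2\sqrt{q-1}}=\Phi y+\Phi h.$$

By convexity $\Phi y\in\Omega$, so $N(\omega_I)\le2\sqrt q\,(a+V\max_i|\Phi h_i|)$. By (b), $\|\Phi h_i\|_q\le\sqrt{2\tau}$. Markov's inequality and a union bound finish the proof. ∎

2. *Proof of Theorem 2.* Let $T_0=\{x:\|\delta_x\|>2\overline V\}$. A configuration meeting $T_0$ has $V>2\overline V$, so Markov's inequality gives $\nu(T_0)\le\log2$. We now work on $S\setminus T_0$. Let $\nu_0$ be the restriction of $\nu$ to this set, and $\xi=\sum\delta_{x_i}=\xi_{\nu_0}$.

*From signs to the cube.* The measure $\sum\omega_i\delta_{x_i}$ is the difference of two independent Poisson processes of intensity $\nu_0/2$. By (4),

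$$P\Big[\Big\|\sum\omega_i\delta_{x_i}\Big\|\le2a\Big]\ge Q(\nu_0/2,a)^2\ge e^{-2H}.$$

Also $P[\xi(S)>6n]\le e^{-4n}$. Hence, with probability at least $e^{-2H}-e^{-3H}-e^{-4n}\ge e^{-3H}$, the configuration $\xi$ has at most $6n$ points and

$$P\Big[\Big\|\sum\omega_i\delta_{x_i}\Big\|\le2a\ \Big|\ \xi\Big]\ge e^{-3H}.$$

Fix such a configuration. Write $U=\sum_{j\ge1}2^{-j}\omega^{(j)}$ with independent sign vectors $\omega^{(j)}$, and put

$$J=\lceil\log_2(12n^2)\rceil,\qquad L=3HJ,\qquad a_1=2a+\overline V/n.$$

The first $J$ sign vectors all give a norm at most $2a$ with probability at least $e^{-L}$. The others contribute at most $2^{-J}\cdot6n\cdot2\overline V\le\overline V/n$. Thus

$$P\Big[\Big\|\sum U_i\delta_{x_i}\Big\|\le a_1\ \Big|\ \xi\Big]\ge e^{-L}.\tag{6}$$

By (a), property (6) is hereditary. Let $B_0$ be the set of configurations that have at most $6n$ points, satisfy (6), and have $V\le2\overline V$. The Harris inequality gives $P[\xi\in B_0]\ge\frac12e^{-3H}$.

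*Deletion of a few points.* Apply Lemma 2 to a member of $B_0$, with $N(u)=\|\sum u_i\delta_{x_i}\|$, $t=n^{\eta/4}$ and $q=16/\eta$. For large $n$ we have $kt^{-q}\le6n^{-3}<\frac12\,3^{-p}$. By (c), deleting at most $m$ points then leaves a member of the hereditary set $B=\{R\le M\}$, where

$$M=4\sqrt q\,\big(a_1+2n^{\eta/4}\,\overline V\sqrt{2L/m}\big)\le C\big(a+n^\eta\sqrt{H/m}\ \overline V\big).$$

The multivariate Mecke formula gives

$$P[\xi\in B_0]\le\sum_{j\le m}\frac{n^j}{j!}\,P[\xi\in B]\le e\,n^mP[\xi\in B].$$

So $H_B=-\log P[\xi\in B]\le2m\log n$ for large $n$.

*Covering.* Apply Theorem 1 with $\theta=n^{-\eta/4}$, and set $T=T_0\cup\{\theta_B>\theta\}$. This set is invariant as required, because $T_0$ and $B$ are. For large $n$,

$$\nu(T)\le1+4mn^{\eta/2}\log n\le mn^\eta.$$

Since $R$ is subadditive, the restriction $\xi'$ of $\xi$ to $S\setminus T$ satisfies

$$P[R(\xi')>jM]\le P[\xi'\notin jB]\le n^{2-(j-1)\eta/4}\qquad(j=1,2,\dots).$$

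Therefore $R(\xi')$ is stochastically smaller than

$$M\Big(2+\frac8\eta+\frac{4\mathcal E}{\eta\log n}\Big),$$

where $\mathcal E$ is a standard exponential variable. As $\|\mathcal E\|_p\le p\le4\log n$, the theorem follows. ∎

## C. The kernel estimator

1. *The main inequality.* Let $\mu$ be a probability on a standard Borel space $S$. Let $\mathcal G$ be a uniformly bounded class as in part B; its bound will not enter the constants. Put

$$\kappa=\sup_g\int|g|\,d\mu,\qquad\sigma^2=\sup_g\int g^2\,d\mu,$$

and, for a sample of density $f$,

$$\Delta_n(f)=\sup_g\Big|\frac1n\sum_{i=1}^ng(X_i)-\int gf\,d\mu\Big|.$$

**Theorem 3.** *Suppose that a transitive group $\Gamma$ of Borel automorphisms preserves $\mu$ and $\mathcal G$. Let $f$ and $f_0$ be densities such that $f\le\ell$ and $\sum_{j=1}^\ell f_0\circ\gamma_j\ge1$, for some integer $\ell$ and some $\gamma_j\in\Gamma$. Let $0<\eta<1$ and $1\le H\le n^{1-\eta}$. Assume that, for some function $\psi$, a sample of density $f_0$ satisfies*

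$$\sup_z\Big|\frac1n\sum_{i=1}^ng_z(X_i)-\psi(z)\Big|\le a$$

*on an event of probability at least $e^{-H}$. Then, for $n\ge n_0$ and $p=2\lceil\log n\rceil$,*

$$\|\Delta_n(f)\|_p+\sigma\sqrt{\frac{\log n}n}\le C\Big(a+\kappa\,n^\eta\sqrt{\frac Hn}\Big),\tag{7}$$

*where $C$ and $n_0$ depend only on $\eta$ and $\ell$.*

On the sphere, any $f,f_0\in\mathcal D$ are admissible, since $f_0$ is bounded below on some cap. The class may be a union of kernel classes, so the supremum may also run over bandwidths. We shall combine (7) with Markov's inequality in the form

$$P\big[\Delta_n(f)>e^{t}\|\Delta_n(f)\|_p\big]\le n^{-2t}\qquad(t>0).\tag{8}$$

*Proof.* Take for $\lambda$ the configuration of one sample in the given event. A Poisson variable of mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Hence $Q(nf_0\mu,2na)\ge e^{-H}/(e\sqrt n)$. By invariance and (4),

$$Q(n\mu,2\ell na)\ge e^{-H'},\qquad H'=\ell(H+1+\log n).$$

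Apply Theorem 2 to $\nu=n\mu$, with $\eta/8$ in place of $\eta$ and $m=n^{1-\eta/4}$. For large $n$ we have $H'\le m$. The set $T$ is invariant and $\mu(T)\le n^{-\eta/8}<1$, so $T$ is empty by transitivity. Writing $\varrho=\varrho(n\mu)$, we obtain

$$\varrho\le C(na+\beta\overline V),\qquad\beta=n^{\eta/4}\sqrt{H'/n}\le n^{\eta/3}\sqrt{H/n}\le n^{-\eta/6}.\tag{9}$$

Symmetrization and the contraction principle [14, Theorem 4.12] give, for the points $x_i$ of $\xi_{n\mu}$,

$$\overline V\le n\kappa+2E\sup_g\Big|\sum\omega_i|g(x_i)|\Big|\le n\kappa+4\varrho.$$

Since $\varrho$ is finite and $\beta\to0$, we conclude that, for large $n$,

$$\varrho\le Cn(a+\beta\kappa).$$

It remains to bound the left-hand side of (7) by $C\varrho/n$. The process $\xi_{nf\mu}$ has at least $n$ points with probability at least $1/2$. Symmetrization, monotonicity and subadditivity thus give

$$n\|\Delta_n(f)\|_p\le2\Big\|R\Big(\sum_{i\le n}\delta_{X_i}\Big)\Big\|_p\le4\varrho(nf\mu)\le4\ell\varrho.$$

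Finally, for $g\in\mathcal G$, the odd cumulants of $\sum\omega_ig(x_i)$ vanish, and the even ones are $n\int g^{2j}d\mu\ge0$. Since $p$ is even, its moment of order $p$ is at least that of the centred Gaussian variable with the same variance. Hence $\varrho\ge c\,\sigma\sqrt{np}$ for an absolute $c>0$. ∎

2. *Necessary and sufficient conditions for convergence.* We return to the sphere, and take $\mathcal G=\{K_n(x,\cdot):x\in S\}$. Then $\Delta_n(f)=\|\widehat f_n-E\widehat f_n\|_\infty$.

**Theorem 4.** *For any sequence of invariant kernels, the following are equivalent.*

(i) *For every $f\in\mathcal D$, $\|\widehat f_n-f\|_\infty\to0$ almost completely.*

(ii) *For every $f\in\mathcal D$, $\|\widehat f_n-f\|_\infty\to0$ in probability.*

(iii) *For every $f\in\mathcal D$, $\|E\widehat f_n-f\|_\infty\to0$. Moreover, there are $f_0\in\mathcal D$ and $0<\eta<1$ such that, under $f_0$, for every $\varepsilon>0$ and all large $n$,*

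$$P[\|\widehat f_n-f_0\|_\infty\le\varepsilon]\ge\exp(-n^{1-\eta}).$$

*When these hold, $\sigma_n^2=o(n/\log n)$, and $P[\|\widehat f_n-f\|_\infty>\varepsilon]=O(n^{-t})$ for all $f\in\mathcal D$ and $\varepsilon,t>0$.*

Clearly (i) implies (ii).

*Proof that* (ii) *implies* (iii). Only the bias needs an argument. Let $(X_i')$ be an independent copy of the sample. For every $f\in\mathcal D$,

$$\frac1n\Big\|\sum_{i\le n}(\delta_{X_i}-\delta_{X_i'})\Big\|\to0\quad\text{in probability}.\tag{10}$$

Take $f=1$. The summands are independent and symmetric, so $P[\|\delta_{X_1}-\delta_{X_1'}\|>\varepsilon n]\to0$. The sets $\{y:\|\delta_x-\delta_y\|\le\varepsilon n\}$ have the same measure for all $x$, and this measure eventually exceeds $1/2$. Any two of them then meet. Hence

$$\sup_{x,y}\|\delta_x-\delta_y\|=o(n).$$

For a sum of independent symmetric vectors, Hoffmann-Jørgensen's inequality [14, Proposition 6.8] bounds the mean norm by an absolute constant times the sum of a fixed quantile and the mean of the largest summand. So (10) also holds in mean, for every $f\in\mathcal D$. It follows that $E\Delta_n(f)\to0$. Together with (ii), this gives $\|E\widehat f_n-f\|_\infty\to0$.

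*Proof that* (iii) *implies* (i) *and the last assertions.* The set $\mathcal D$ spans $C(S)$, and the integral operator with kernel $K_n$ has norm $\kappa_n$ on $C(S)$. By the Banach–Steinhaus theorem, $\kappa_n$ is bounded.

Choose $\varepsilon_n\to0$ so slowly that the inequality in (iii) holds with $\varepsilon=\varepsilon_n$ for large $n$. Apply Theorem 3 with $H=n^{1-\eta}$ and with $\eta/4$ in place of $\eta$. For every $f\in\mathcal D$,

$$\|\Delta_n(f)\|_p+\sigma_n\sqrt{\frac{\log n}n}\le C(\varepsilon_n+\kappa_nn^{-\eta/4})\to0.$$

We conclude by (8). ∎

Consider the estimator of [2], with $s\ge3$ and a bounded $K\ge0$ such that $0<\int_0^\infty K(u)u^{(s-3)/2}du<\infty$. A cap of radius $O(h_n)$ carries half the mass of $K_n(x,\cdot)$, so the Cauchy–Schwarz inequality gives $\sigma_n^2\ge ch_n^{1-s}$. Theorem 4 thus yields the necessity of $h_n^{1-s}=o(n/\log n)$ with no further tail assumption.

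3. *The exact rate.* Let $e_n=E\Delta_n(1)$ be the mean stochastic error under the uniform density.

**Theorem 5.** *Let the $K_n$ be invariant kernels with $\sigma_n\ge n^\alpha\kappa_n>0$ for some $\alpha>0$. Let $f\in\mathcal D$, $t>0$ and $0<\beta<\min(1,2\alpha)$. There are $c,C>0$ such that, for large $n$,*

$$e_n\ge c\,\sigma_n\sqrt{\frac{\log n}n},\qquad P[\Delta_n(f)>Ce_n]\le n^{-t},$$

*and, for every Borel function $\psi$,*

$$P[\|\widehat f_n-\psi\|_\infty\le ce_n]\le\exp(-n^\beta).$$

*Consequently, almost surely for large $n$, the ratio of $\|\widehat f_n-f\|_\infty$ to its mean lies between two positive constants.*

*Proof.* Take $H=n^\beta$, and $\eta>0$ with $\beta\le1-\eta$ and $\eta+\beta/2\le\alpha$. The last term of (7) is at most $C\sigma_n/\sqrt n$, and is absorbed by the left-hand side. So the hypothesis of Theorem 3 now gives

$$\|\Delta_n(f)\|_p+\sigma_n\sqrt{\frac{\log n}n}\le Ca.$$

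The choice $f_0=1$, $a=2e_n$, together with (8), proves the first two inequalities.

Next, exchange the roles of the two densities. If $P[\|\widehat f_n-\psi\|_\infty\le a]\ge\exp(-n^\beta)$ under $f$, then $e_n\le\|\Delta_n(1)\|_p\le Ca$. This proves the third inequality.

Let $b_n=\|E\widehat f_n-f\|_\infty$. The error $\|\widehat f_n-f\|_\infty$ differs from $b_n$ by at most $\Delta_n(f)$, and it exceeds $ce_n$ outside events of summable probability. Its mean is therefore of order $e_n+b_n$. By the Borel–Cantelli lemma with $t=2$, it has this order almost surely. ∎

4. *Euclidean space.* The exceptional set of Theorem 2 can also be removed without an invariant probability.

*Let $\mathcal G$ be a uniformly bounded, translation invariant class on $\mathbb R^d$, measurable as in part B. Define $\kappa$ and $\sigma$ with $\mu$ the Lebesgue measure on $[0,1[^d$, and take densities with respect to Lebesgue measure on $\mathbb R^d$. Let $f_0$ be continuous, and $f$ bounded with compact support. Under the assumptions of Theorem 3 on $\eta$, $H$ and $a$, inequality* (7) *holds, with $C$ and $n_0$ depending only on $\eta$, $d$, $f_0$ and $f$.*

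*Proof.* The measure $\mu$ is dominated by a finite sum of translates of $f_0\,dx$, and $f\,dx$ by a finite sum of translates of $\mu$. As before, we get a subset $T$ of the cube with $\mu(T)\le n^{-\eta/8}$, such that the bound (9) holds for $\varrho'=\varrho(n\mu|_{T^c})$. It suffices to prove $\varrho\le C\varrho'$.

Let $k=\lceil16/\eta\rceil$. By averaging, some $k$ translates of $T$ modulo 1 have an intersection of measure at most $\mu(T)^k\le n^{-2}$. The complement of each of them in the cube consists of at most $2^d$ ordinary translates of subsets of $[0,1[^d\setminus T$. Therefore

$$\varrho\le k2^d\varrho'+b\|N\|_p,$$

where $b=\|\delta_x\|$ does not depend on $x$, and $N$ is Poisson with mean $1/n$.

Since $P[N>t]\le n^{-t}$, we have $\|N\|_p\le4$. Since $R\ge b$ on non-empty configurations, we have $b\le2\varrho'$. ∎

## D. Examples

1. *Invariance is needed.* Take a histogram on the sphere whose cells have diameters tending to zero. Let all cells have measure at least $n^{-1/2}$, except one of measure $n^{-1}\log\log n$. It converges uniformly in probability for every $f\in\mathcal D$, by Bernstein's inequality on the large cells and Chebyshev's on the small one. For $f=1$ the small cell is empty with probability equivalent to $1/\log n$, so the convergence is not almost complete.

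2. *Theorem 1 has the right order.* Let $S$ consist of $\lceil n^{1+\eta}\rceil$ points of mass $n^{-\eta}$, and let $B$ be the set of configurations without repetition. Then $H\sim n^{1-\eta}/2$ and $\theta_B\sim n^{-\eta}$. For fixed $q>1/\eta$, both $P[\xi\notin qB]$ and $H\theta_B^{q-1}$ are of order $n^{1-q\eta}$.

3. *The last term of* (7) *is sharp up to the factor $n^\eta$.* Let $\mu$ be uniform on $k$ points, where $k$ divides $n$, and let $\mathcal G=\{k\mathbf 1_{\{x\}}\}$. Then $\kappa=1$ and $\sigma^2=k$. Equal counts are the most probable outcome, so $P[\Delta_n(1)=0]\ge(n+1)^{-k}$. We may thus take $a=0$ and $H=k\log(n+1)$, while the left-hand side of (7) is at least $(1-o(1))\sqrt{H/n}$.

4. *In Theorem 4, $\eta$ cannot be replaced by any sequence $\eta_n\to0$.* Enlarging $\eta_n$, we may assume that $\lambda_n=\sqrt{\eta_n}\log n\to\infty$. On the circle, take the cap estimator with arcs of measure $\lambda_n/n$. Its bias tends to zero. But $\sigma_n^2=n/\lambda_n$ is not $o(n/\log n)$, so (ii) fails.

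Let $f=1$ and $0<\varepsilon<1$. Cut the circle into $k=\lceil10n/(\varepsilon\lambda_n)\rceil$ equal arcs. The error is at most $\varepsilon$ if all counts are within a factor $1\pm\varepsilon/2$ of $n/k$.

Independent Poisson counts of mean $n/k$ are all within a factor $1\pm\varepsilon/4$ of $n/k$ with probability at least $e^{-H}$, where $H=ne^{-c\lambda_n}$ and $c=c(\varepsilon)>0$. For large $n$, on at least half of this event their total differs from $n$ by at most $j=\lceil3\sqrt{nH}\rceil=o(k)$.

Correct the total by changing the first counts by one unit each. This map is at most $(2j+1)$-to-one, and it loses a factor at most $2^j$ in probability. Conditioning on the total being $n$ can only increase the probability of the corrected counts. Hence

$$P[\|\widehat f_n-1\|_\infty\le\varepsilon]\ge e^{-O(j)}\ge\exp(-n^{1-\eta_n})$$

for large $n$, because $j=O(n^{1-c\sqrt{\eta_n}/2})=o(n^{1-\eta_n})$.
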